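# Recoverability of ℓ₁-Minimization and Kashin's Inequality: Exponent Two or Under?

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang observed that ℓ₁-minimization corrects a fixed fraction of errors whenever the underlying subspace satisfies Kashin's inequality between the ℓ₂- and ℓ₁-norms. We study what this hypothesis costs and how much of it is necessary.

First, a subspace of ℝⁿ of dimension proportional to $n$ that satisfies the inequality with a bounded constant cannot be generated or checked with $o(n\log\log n)$ additions, subtractions and halvings. In particular, it is not the null space of any matrix with $O(n)$ nonzero entries that are bounded integers. No assumption on conditioning is made.

Second, a subspace that corrects a fraction $\rho$ of errors must satisfy the inequality with an exponent $r\in(1,2)$ in place of 2, once an arbitrarily small fixed fraction of the coordinates is discarded. For each such $r$ we find the exact threshold on $\rho$ at which this happens.

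## 1 Introduction

Let $A\in\mathbb R^{p\times n}$ and $B\in\mathbb R^{q\times n}$ have full rank, with $p+q=n$ and $AB^T=0$. They define an over-determined and an under-determined problem:

$$(O1):\ \min_x\|A^Tx-b\|_1,\qquad\qquad (U1):\ \min_y\{\|y\|_1: By=c\}.$$

Given $b=A^T\hat x+h$ and $c=Bh$ with $h$ sparse, one hopes that the solutions are $\hat x$ and $h$. Whether this happens depends only on the subspace

$$\mathbb A=\operatorname{range}(A^T)=\operatorname{null}(B).$$

Following Zhang [19], call $\mathbb A$ *$k$-balanced* if $\|v_S\|_1\le\frac12\|v\|_1$ for all $v\in\mathbb A$ and all index sets $S$ with $|S|\le k$. Call it *strictly $k$-balanced* if the inequality is strict for $v\ne0$.

**Proposition 1** (see [19]). *The vectors $\hat x$ and $h$ are the unique solutions of (O1) and (U1), for every $h$ with at most $k$ nonzero entries, exactly when $\mathbb A$ is strictly $k$-balanced.*

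For $r>1$, let $K_r(\mathbb A)$ be the least $K$ such that

$$\|v\|_r\le K\,n^{1/r-1}\|v\|_1,\qquad \forall\, v\in\mathbb A. \tag{1}$$

By Hölder's inequality, (1) gives $\|v_S\|_1\le K(|S|/n)^{1-1/r}\|v\|_1$. A bound on $K_r$ therefore implies that a fixed fraction of errors can be corrected. Zhang's proof of recoverability is this argument with $r=2$. It uses the subspaces of Kashin [9] and of Garnaev and Gluskin [4], for which $K_2$ is bounded when $p/n<1$ is fixed.

The argument raises two questions. Can such a subspace have a cheap description, on either the over-determined or the under-determined side? And does recoverability always come from an inequality of the form (1)? We treat both in the proportional regime.

### 1.1 Notations

For an index set $S$, we write $S^c$ for its complement, $v_S$ for the corresponding sub-vector of $v$, and $A_S$ for the corresponding columns of $A$. The coordinate vectors are $e_i$. For matrices, $\|\cdot\|_2$ is the spectral norm, $\|\cdot\|_F$ is the Frobenius norm, and $\preceq$ is the semidefinite order. Logarithms are natural and $x_+=\max(x,0)$.

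A *program* is a fixed sequence of steps, each forming $x+y$, $x-y$ or $x/2$ from inputs or earlier results. Designated inputs or results are its outputs. A program computes a linear map. Its depth and the sizes of its intermediate results are unrestricted.

## 2 Two Results

The next definition covers both sides of the problem at once.

**Definition 1.** An *$(N,d)$-description* of $\mathbb A\subset\mathbb R^n$, where $N\ge n$ and $d\ge2$, is an integer matrix $M=[F\ \ G]$ with $N$ columns such that every row and column has ℓ₁-norm at most $d$, and

$$\mathbb A=\{v\in\mathbb R^n:\ Fv+Gw=0\ \text{ for some } w\in\mathbb R^{N-n}\}.$$

An integer matrix $B$ gives the description $M=B$, and an integer matrix $A$ gives $M=[I\ \ {-A^T}]$. The hidden variables $w$ can also hold the intermediate results of a computation.

**Theorem 1.** *There is an absolute constant $\alpha>0$ with the following property. Let $n\ge16$, and let $\mathbb A\subset\mathbb R^n$ have dimension $p\geq 1$ and an $(N,d)$-description. Suppose that, for some set $E$ of at most $p/2$ indices,*

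$$\|v_{E^c}\|_2\le \frac{K}{\sqrt n}\,\|v\|_1,\qquad\forall\, v\in\mathbb A.$$

*Then*

$$N\log d\ \ge\ \alpha\,\frac{p\,\log\log n}{K^2}. \tag{2}$$

*If instead $(\mathbb A,\|\cdot\|_1)$ is $K$-isomorphic to a Euclidean space, then (2) holds with $p^2/n$ in place of $p$.*

**Corollary 1.** *Fix $\lambda>0$ and $K\geq1$. There is $\beta>0$ such that the following holds for all large $n$ and every $\mathbb A\subset\mathbb R^n$ with $\dim\mathbb A\ge\lambda n$ and $K_2(\mathbb A)\le K$.*

*(i) Every integer matrix with null space $\mathbb A$ has a row or column of ℓ₁-norm at least $(\log n)^{\beta}$.*

*(ii) Every program computing a map whose range or null space is $\mathbb A$ has at least $\beta\, n\log\log n$ steps.*

Null spaces of sparse sign matrices are a main source of almost Euclidean subspaces [5, 6]. Guruswami, Lee and Wigderson [6] obtained $K_2\le2^{O(1/\delta)}$ with at most $n^\delta$ nonzeros per row. Guruswami, Manohar and Mosheiff showed that $K_2$ is unbounded for *random* biregular sparse matrices [7]. They also showed that sparse matrices cannot have the ℓ₂ restricted isometry property at proportional parameters [8].

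These two results are the closest to Theorem 1. They leave open whether a specially chosen sparse matrix can have a Euclidean null space, since such a matrix could be very ill-conditioned. Corollary 1 rules this out for bounded integer entries, and also rules out programs of linear length. The exponent matters: for every $r<2$, there are sign matrices of bounded row and column weight whose null spaces have proportional dimension and bounded $K_r$ [7].

The proof also applies to a specific matrix.

**Corollary 2.** *Let $U$ be a $p\times p$ orthogonal matrix with entries $\pm p^{-1/2}$. Every program computing a matrix $\tilde U$ with $\|\tilde U-U\|_2\le\frac12$ has $\Omega(p\log\log p)$ steps.*

Morgenstern's determinant bound [13] gives nothing here, because $|\det U|=1$. Ailon's bound [1] allows real coefficients but requires a well-conditioned computation.

Sparse 0/1 matrices do correct a fixed fraction of errors [2], so recoverability does not imply (1) with $r=2$. Our second result identifies the exponents that it does imply.

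For $1<s\le2$, let $\theta_s$ be the symmetric stable variable with $\mathbf E e^{it\theta_s}=e^{-|t|^s}$. Define $t_s$ and $\rho_s$ by

$$\mathbf E\big[|\theta_s|\,;\ |\theta_s|>t_s\big]=\tfrac12\mathbf E|\theta_s|,\qquad \rho_s=\mathbf P(|\theta_s|>t_s). \tag{3}$$

The laws of $\theta_s$ have positive densities and depend continuously on $s$, as does $\mathbf E|\theta_s|=\frac2\pi\Gamma(1-1/s)$. Hence $\rho_s$ is continuous. As $s\downarrow1$ the laws remain tight while $t_s\ge\frac12\mathbf E|\theta_s|\to\infty$, so $\rho_s\to0$. At the other end, $\rho_2=0.2390\ldots$ is the Gaussian constant found in [17, 3].

**Theorem 2.** *Let $1<r<2$ and $0<\rho\le\frac12$.*

*(a) If $\rho>\rho_r$, there is $C=C(\rho,r)$ with the following property. Let $\mathbb A\subset\mathbb R^n$ be $k$-balanced with $k\ge\rho n$. For every integer $m\ge1$ there is a set $E$ of fewer than $m$ indices such that*

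$$\|v_{E^c}\|_r\le C\,m^{1/r-1}\|v\|_1,\qquad\forall\, v\in\mathbb A. \tag{4}$$

*(b) If $\rho<\rho_r$, there are $\lambda>0$ and, for all large $n$, strictly $\lceil\rho n\rceil$-balanced subspaces $\mathbb A_n\subset\mathbb R^n$ of dimension at least $\lambda n$ such that*

$$\min_{|E|\le n/2}\ \max_{0\ne v\in\mathbb A_n}\ \frac{\|v_{E^c}\|_r}{n^{1/r-1}\|v\|_1}\ \longrightarrow\ \infty .$$

Since $\rho_r\to0$ as $r\downarrow 1$, part (a) applies to every $\rho>0$ with some $r>1$. The exceptional set is unavoidable: the line spanned by $(n/4,1,\dots,1)$ is $\lfloor n/4\rfloor$-balanced, yet it has $K_r\ge n^{1-1/r}/5$.

The existence of *some* exponent can be deduced from Rosenthal's theorem on subspaces of $L_1$ [16]. What is new, to our knowledge, is the exact threshold. Our use of stable sums and martingales follows Pisier [15], and the selection of $E$ is the exhaustion argument of Nikishin [14].

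We use the following published facts.

**Lemma 1.**

*(a) (Stable laws; see [11, Ch. 5].) Let $1<s<2$. For independent copies $\theta^{(j)}$ of $\theta_s$, the sum $\sum_j x_j\theta^{(j)}$ has the law of $\|x\|_s\theta_s$. For $u>0$, $\mathbf E|\theta_s|^u$ is finite exactly when $u<s$. Also, $\theta_s$ has the law of $Wg$, where $W>0$ is independent of the standard normal $g$.*

*(b) (von Bahr–Esseen [18].) Martingale differences $D_j$ satisfy $\mathbf E|\sum_jD_j|^u\le2\sum_j\mathbf E|D_j|^u$ for $1\le u\le2$.*

*(c) (Symmetrization and contraction; see [11, Chs. 4, 6].) Let $\xi_i$ be independent integrable random vectors, $T$ a bounded set, and $\varphi$ a 1-Lipschitz function with $\varphi(0)=0$. With independent random signs $\epsilon_i$,*

$$\mathbf E\sup_{z\in T}\Big|\sum_i\big(\varphi(\xi_i^Tz)-\mathbf E\varphi(\xi_i^Tz)\big)\Big|\le4\,\mathbf E\sup_{z\in T}\Big|\sum_i\epsilon_i\,\xi_i^Tz\Big|.$$

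## 3 The Proofs

### 3.1 The exponent two

We show that a short description forces the orthogonal projector onto $\mathbb A$ to be close to a sparse matrix. Integrality enters only through the next lemma. Its case $Y=\emptyset$ is the determinant argument of Lück [12].

**Lemma 2.** *Let $[X\ \ Y]$ be an integer matrix with at most $N$ columns and spectral norm at most $d$, where $d\ge2$. Let $\Pi$ be the orthogonal projector onto $\operatorname{range}(Y)^\perp$. For $0<\tau<1$, at most $N\log d/\log(1/\tau)$ singular values of $\Pi X$ lie in $(0,\tau)$.*

*Proof.* Choose columns $Y_T$ that form a basis of $\operatorname{range}(Y)$. Choose columns $X_S$ such that $\Pi X_S$ is a basis of $\operatorname{range}(\Pi X)$. Then $Z=[X_S\ \ Y_T]$ is an integer matrix with independent columns, so $\det(Z^TZ)\ge1$.

The product of the nonzero eigenvalues of $X^T\Pi X$ is the sum of its principal minors of order $|S|$, all of which are nonnegative. It is therefore at least

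$$\det(X_S^T\Pi X_S)=\frac{\det(Z^TZ)}{\det(Y_T^TY_T)}\ge d^{-2|T|}.$$

If $j$ singular values lie in $(0,\tau)$, the same product is at most $\tau^{2j}d^{2|S|}$. Hence $j\log(1/\tau)\le(|S|+|T|)\log d$. □

**Lemma 3.** *Let $n\ge16$, let $\mathbb A\subset\mathbb R^n$ have an $(N,d)$-description, and let $P$ be the orthogonal projector onto $\mathbb A$. Then, with an absolute constant $C_0$,*

$$\sum_{i=1}^n\|Pe_i\|_1^2\le C_0\,\frac{nN\log d}{\log\log n}. \tag{5}$$

*Proof.* Put

$$\tau=(\log n)^{-1/20},\qquad a=\tau^5,\qquad J=\frac{N\log d}{\log(1/\tau)}=\frac{20N\log d}{\log\log n}.$$

The left side of (5) is at most $n^2\le nN$. We may therefore assume that $n$ exceeds an absolute constant and that $d\le1/\tau$.

Let $M=[F\ \ G]$ be the description. The bounds on its rows and columns give $\|M\|_2\le d$. Define a positive semidefinite matrix $Q$ and a matrix $R$ by

$$v^TQv=\min_w\Big(a\|w\|_2^2+a^{-1}\|Fv+Gw\|_2^2\Big),\qquad R=(I+Q)^{-1}.$$

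We compare $R$ with $P$ from both sides, and then approximate $R$ by a sparse matrix.

*Step 1: an upper bound on $R$.* Let $\Pi$ project orthogonally onto $\operatorname{range}(G)^\perp$. Then $v^TQv\ge a^{-1}\|\Pi Fv\|_2^2$ and $\operatorname{null}(\Pi F)=\mathbb A$. Hence

$$R\preceq(I+a^{-1}F^T\Pi F)^{-1}=P+\Delta_1.$$

Here $\Delta_1\succeq 0$ has nonzero eigenvalues $a/(a+\sigma^2)$, with $\sigma$ running over the nonzero singular values of $\Pi F$. By Lemma 2, at most $J$ of these $\sigma$ are below $\tau$. Thus $\operatorname{tr}\Delta_1\le J+n\tau$.

*Step 2: a lower bound on $R$.* By Lemma 2 with $X=G$ and $Y$ empty, at most $J$ singular values of $G$ lie in $(0,\tau)$. Let $\mathbb A_0$ consist of those $v\in\mathbb A$ for which $Fv$ is orthogonal to the corresponding left singular vectors. Its codimension in $\mathbb A$ is at most $J$. Let $P_0$ be its orthogonal projector.

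For $v\in\mathbb A_0$, the least-norm solution of $Fv+Gw=0$ satisfies $\|w\|_2\le d\|v\|_2/\tau$. Therefore

$$v^TQv\le ad^2\tau^{-2}\|v\|_2^2\le\tau\|v\|_2^2.$$

Substituting $v=P_0x$ into the identity

$$x^TRx=\max_v\big(2x^Tv-\|v\|_2^2-v^TQv\big)$$

gives $R\succeq(1-\tau)P_0=P-\Delta_2$. Here $\Delta_2=P-P_0+\tau P_0\succeq0$ and $\operatorname{tr}\Delta_2\le J+n\tau$.

Now $R-P=(R-P+\Delta_2)-\Delta_2$ is a difference of positive semidefinite matrices. By Step 1, the sum of its singular values is at most $\operatorname{tr}\Delta_1+2\operatorname{tr}\Delta_2$. Each singular value is at most 1, since $R$ and $P$ both lie between $0$ and $I$. Consequently

$$\|R-P\|_F^2\le3J+3n\tau. \tag{6}$$

*Step 3: $R$ is nearly sparse.* By the Schur complement formula, $R$ is the leading $n\times n$ block of $H^{-1}$, where

$$H=\begin{bmatrix}I&0\\0&aI\end{bmatrix}+a^{-1}M^TM .$$

We have $aI\preceq H\preceq\kappa I$ with $\kappa=2\tau^{-7}$. Keep the first $t=\lceil12\tau^{-12}\log(1/\tau)\rceil$ terms of the series

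$$H^{-1}=\kappa^{-1}\sum_{l\ge0}(I-H/\kappa)^l.$$

The remainder has spectral norm at most

$$a^{-1}(1-a/\kappa)^t\le\tau^{-5}e^{-t\tau^{12}/2}\le\tau.$$

Each row and column of the integer matrix $M$ has at most $d$ nonzeros, so each column of $H$ has at most $d^2+1$. Each column of the truncated series therefore has at most

$$(d^2+1)^t\le\exp\big(O(\tau^{-14})\big)=\exp\big(O((\log n)^{0.7})\big)\le\sqrt n$$

nonzeros. Let $R_0$ be the leading $n\times n$ block of the truncated series. Then $\|R_0-R\|_F^2\le n\tau^2$, and (6) gives

$$\|R_0-P\|_F^2\le6J+8n\tau.$$

Split $Pe_i$ into its parts on and off the support of $R_0e_i$. By the Cauchy–Schwarz inequality,

$$\|Pe_i\|_1\le n^{1/4}+\sqrt n\,\|(P-R_0)e_i\|_2 .$$

Squaring and summing bounds the left side of (5) by $2n^{3/2}+12nJ+16n^2\tau$. Each term is at most a constant times $nN\log d/\log\log n$. □

*Proof of Theorem 1.* Since $\operatorname{tr}P=p$ and $P_{jj}\le1$,

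$$\frac p2\le\sum_{j\notin E}P_{jj}=\sum_i\|(Pe_i)_{E^c}\|_2^2\le\frac{K^2}{n}\sum_i\|Pe_i\|_1^2 .$$

Lemma 3 now gives (2).

For the last assertion, let $|\cdot|$ be a Euclidean norm on $\mathbb A$ with $|v|\le\|v\|_1\le K|v|$. If $\epsilon$ is a vector of independent random signs, then

$$p=\mathbf E\,\epsilon^TP\epsilon\le\mathbf E\|P\epsilon\|_1\le K\Big(\sum_i|Pe_i|^2\Big)^{1/2}\le K\Big(\sum_i\|Pe_i\|_1^2\Big)^{1/2},$$

and Lemma 3 applies again. □

*Proof of Corollary 1.* Part (i) is (2) with $N=n$.

For (ii), take a program with $L$ steps. Introduce a variable $z$ for each step, with the equation $z=x+y$, $z=x-y$ or $2z=x$.

- To describe the range, hide the inputs that are used and equate the outputs with $v$.
- To describe the null space, take $v$ as the input and equate each distinct output with zero.

If a variable occurs several times, give each occurrence its own copy and join the copies by a chain of equalities. The result is an $(N,4)$-description with $N=O(L+n)$. Now apply (2). □

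*Proof of Corollary 2.* Let $P$ and $P'$ project onto the graphs $\{(x,\tilde Ux)\}$ and $\{(x,Ux)\}$ in $\mathbb R^{2p}$. The graphs have equal dimensions, and each unit vector of the second is within $1/(2\sqrt2)$ of the first. Hence $\|P-P'\|_2\le1/(2\sqrt2)$.

For $i\le p$ we have $P'e_i=\frac12(e_i,Ue_i)$. Looking at the last $p$ coordinates,

$$\|Pe_i\|_1\ge\Big(\frac12-\frac1{2\sqrt2}\Big)\sqrt p\ge\frac{\sqrt p}{7}.$$

As above, a program with $L$ steps gives an $(O(L+p),4)$-description of the graph of $\tilde U$. The claim follows from (5). □

### 3.2 Exponents under two

The next lemma says that many vectors of a balanced subspace cannot all carry substantial mass on disjoint sets.

**Lemma 4.** *Let $1<u<s<2$ and $\rho_s<\rho\le\frac12$. There is $C_1=C_1(\rho,s,u)$ such that, if $\mathbb A\subset\mathbb R^n$ is $k$-balanced with $k\ge\rho n$, then every finite family $v^j\in\mathbb A$ satisfies*

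$$\sum_{i=1}^n\max_j|v^j_i|\le C_1\Big(\sum_j\|v^j\|_1^u\Big)^{1/u}. \tag{7}$$

*Proof.* Write $\theta=\theta_s$ and $\sigma_i=(\sum_j|v_i^j|^s)^{1/s}$. Form the random vector $v=\sum_j\theta^{(j)}v^j\in\mathbb A$. Its $i$-th entry has the law of $\sigma_i\theta$. For $t\ge0$ put

$$f_t=\frac1n\sum_i(|v_i|-t)_+ .$$

Assuming the family is nonzero, scale it so that $\mathbf Ef_0=\frac1n\sum_i\sigma_i\,\mathbf E|\theta|=1$. Since $\max_j|v_i^j|\le\sigma_i$, it suffices to bound

$$\eta=\frac1n\Big(\sum_j\|v^j\|_1^u\Big)^{1/u}$$

from below by a positive constant. We use three facts about $f_t$.

First, choose $t'$ with $\mathbf P(|\theta|>t')=\rho$. Since $\rho>\rho_s$,

$$\mathbf E\big[|\theta|;\ |\theta|>t'\big]=\big(\tfrac12+\gamma\big)\mathbf E|\theta|$$

for some $\gamma\in(0,\frac12)$. Averaging the inequality $\mathbf E(\sigma_i|\theta|-t)_+\ge\mathbf E[\sigma_i|\theta|-t;\ |\theta|>t']$ over $i$ gives

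$$\rho t+\mathbf Ef_t\ge\tfrac12+\gamma\qquad\text{for all }t\ge0. \tag{8}$$

Second, fix a realization of $v$ and let $t$ be the $k$-th largest of the $|v_i|$. The $k$ largest moduli then sum to $kt+nf_t$. So balancedness gives, for every realization,

$$\rho t+f_t\le\tfrac12f_0\qquad\text{for some }t\ge0. \tag{9}$$

Third, reveal the $\theta^{(j)}$ one at a time. The martingale differences of $f_t$ satisfy $|D_j|\le n^{-1}\|v^j\|_1(|\theta^{(j)}|+\mathbf E|\theta|)$. By Lemma 1(b),

$$\mathbf E|f_t-\mathbf Ef_t|\le C_2\eta,\qquad C_2=4(\mathbf E|\theta|^u)^{1/u}. \tag{10}$$

Let $\Lambda$ be the set of multiples of $\gamma/4$ in $[0,1+1/\rho]$, and suppose that $C_2\eta|\Lambda|<\gamma/4$. By (10), some realization has $|f_t-\mathbf Ef_t|<\gamma/4$ for all $t\in\Lambda$. For that realization $f_0<1+\gamma/4<2$, so the number $t$ in (9) is at most $1/\rho$. Round it up to the next point $\bar t\in\Lambda$. Then

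$$\rho\bar t+f_{\bar t}\le\tfrac12\big(1+\tfrac\gamma4\big)+\tfrac\gamma4=\tfrac12+\tfrac{3\gamma}8 .$$

But (8) gives $\rho\bar t+f_{\bar t}\ge\frac12+\frac{3\gamma}4$, a contradiction. Hence $\eta\ge\gamma/(4C_2|\Lambda|)$. □

*Proof of Theorem 2(a).* By continuity, choose $r<u<s<2$ with $\rho_s<\rho$. Call a nonempty index set $S$ *heavy* if some $v\in\mathbb A$ with $\|v\|_1=1$ has

$$\|v_S\|_1>C_1(|S|/m)^{1-1/u}.$$

Take a maximal disjoint family of heavy sets $S_j$, with corresponding vectors $v^j$, and let $E$ be their union. If $E$ is nonempty, applying (7) to the vectors $(|S_j|/m)^{1/u}v^j$ gives

$$C_1\,|E|/m<C_1\,(|E|/m)^{1/u}.$$

So $|E|<m$ in every case.

Let $v\in\mathbb A$ have $\|v\|_1=1$, and let $z_1\ge z_2\ge\cdots$ be the moduli of its entries outside $E$. No subset of $E^c$ is heavy, so $jz_j\le C_1(j/m)^{1-1/u}$. Also $z_j\le1/m$ for $j>m$. Therefore

$$\sum_jz_j^r\le\Big(\frac{C_1}m\Big)^r\sum_{j\le m}\Big(\frac mj\Big)^{r/u}+m^{1-r}\le\Big(\frac{C_1^r}{1-r/u}+1\Big)m^{1-r},$$

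which is (4). □

### 3.3 Sharpness of the threshold

*Proof of Theorem 2(b).* We use a few stable columns to violate the inequality and many Gaussian columns to supply the dimension.

Write $\theta=\theta_r$ and fix $\rho'\in(\rho,\rho_r)$. Choose $t$ with $\mathbf P(|\theta|>t\,\mathbf E|\theta|)=\rho'$. By (3), for some $\gamma>0$,

$$\rho't+\mathbf E\Big(\frac{|\theta|}{\mathbf E|\theta|}-t\Big)_+=\frac12-\gamma .$$

We claim that adding an independent normal variable does no harm. Precisely, if $Y=a\theta+bg$ and $\mathbf E|Y|=1$, then

$$\rho't+\mathbf E(|Y|-t)_+\le\tfrac12-\gamma. \tag{11}$$

By Lemma 1(a), $Y$ has the law of $(a^2W^2+b^2)^{1/2}g$. Let $X_1$ and $X_2$ be $(a^2W^2+b^2)^{1/2}$ and $W$, each divided by its mean. Both are continuous nondecreasing functions of $W$, and $X_1/X_2$ is nonincreasing. Their means agree, so they cross at some value $x_0$, and $X_1$ always lies between $x_0$ and $X_2$. For convex differentiable $\psi$ it follows that

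$$\psi(X_2)-\psi(X_1)\ge\psi'(x_0)(X_2-X_1).$$

Taking expectations with $\psi(x)=\mathbf E(x|g|/\mathbf E|g|-t)_+$ proves (11).

Put $\ell=\lceil\log n\rceil$ and $\lambda=(\gamma/160)^2$. Let $\Theta\in\mathbb R^{n\times\ell}$ have independent entries distributed as $\theta$. Independently, let $V\in\mathbb R^{n\times\lceil\lambda n\rceil}$ have independent standard normal entries. Set $\mathbb A_n=\operatorname{range}[\Theta\ \ V]$. Almost surely its dimension is at least $\lambda n$.

*Balancedness.* The entries of $v=\Theta x+Vy$ are independent copies of $Y=\|x\|_r\theta+\|y\|_2g$. Let $T$ be the set of pairs $(x,y)$ with $\mathbf E|Y|=1$. On $T$, Jensen's inequality gives $\|x\|_r\le1/\mathbf E|\theta|$ and $\|y\|_2\le2$. For $\varphi(z)=|z|$ and for $\varphi(z)=(|z|-t)_+$, Lemma 1(c) gives

$$\mathbf E\sup_T\Big|\frac1n\sum_i\varphi(v_i)-\mathbf E\varphi(Y)\Big|\le4\ell\, n^{1/r-1}+8\sqrt{\lceil\lambda n\rceil/n}\le\frac\gamma{16}$$

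for large $n$. So with probability at least $3/4$, both suprema are at most $\gamma/2$. On that event, (11) shows that for all $(x,y)\in T$ and $|S|\le\rho'n$,

$$\frac{\|v_S\|_1}n\le\rho't+\frac1n\sum_i(|v_i|-t)_+\le\frac12-\frac\gamma2<\frac12\Big(1-\frac\gamma2\Big)\le\frac{\|v\|_1}{2n}.$$

Thus $\mathbb A_n$ is strictly $\lceil\rho n\rceil$-balanced for large $n$. On the same event, every column of $\Theta$ has ℓ₁-norm at most $2n\,\mathbf E|\theta|$.

*Failure of the inequality.* Since $\mathbf E|\theta|^r=\infty$, the row averages $Z_i=\ell^{-1}\sum_j|\Theta_{ij}|^r$ tend to infinity in probability. Hence there are numbers $\omega_n\to\infty$ such that, with probability tending to one, at least $3n/4$ rows have $Z_i\ge\omega_n$. For every $E$ with $|E|\le n/2$ we then have

$$\max_j\|(\Theta e_j)_{E^c}\|_r^r\ge\sum_{i\notin E}Z_i\ge\frac{\omega_nn}4 .$$

For large $n$ both events occur together with positive probability. The quantity in (b) is then at least $(\omega_n/4)^{1/r}/(2\mathbf E|\theta|)$, which tends to infinity. □

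## 4 Consequences of Recoverability in Different Spaces

Zhang [19] expresses recoverability in three ways: through $\operatorname{range}(A^T)$, through $\operatorname{range}(B^T)$, and as the $k$-neighborliness of the polytope whose $2n$ vertices are the signed columns of $B$. Theorem 2 turns any of these conditions into quantitative estimates, summarized in Table 1. The passage between such estimates is classical; see [10] for $r=2$.

**Table 1: What correcting a fixed fraction of errors implies, outside a small exceptional set**

| Space | Consequence |
|---|---|
| $\operatorname{range}(A^T)$ | the ℓ₁-norm controls the $\ell_r$-norm |
| $\operatorname{range}(B^T)$ | uniform approximation of the $\ell_{r/(r-1)}$-ball |
| signals in $\mathbb R^n$ | approximate recovery of the whole ℓ₁-ball |

**Theorem 3.** *Suppose that (O1), equivalently (U1), succeeds for all $h$ with at most $k$ nonzero entries, where $k\ge\rho n$. Let $1<r<2$ satisfy $\rho_r<\rho\le\frac12$, let $1\le m\le k$, and put $\eta=Cm^{1/r-1}$ with $C$ as in Theorem 2. There is a set $I$, omitting fewer than $m$ indices, such that:*

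*(1) $A_I$ has rank $p$, and $\|v\|_r\le2\eta\|v\|_1$ for all $v\in\operatorname{range}(A_I^T)$;*

*(2) every $z$ supported in $I$ lies within $\ell_\infty$-distance $\eta\|z\|_{r/(r-1)}$ of $\operatorname{range}(B^T)$;*

*(3) for every $h\in\mathbb R^n$, every solution $y$ of (U1) with $c=Bh$ satisfies $\|(y-h)_I\|_r\le2\eta\|h\|_1$.*

*Conversely, (1) implies that $\operatorname{range}(A_I^T)$ is strictly $k'$-balanced for every $k'<m\,(4C)^{-r/(r-1)}$.*

*Proof.* Take $I=E^c$ from Theorem 2(a). Since $|E|<k$, balancedness gives $\|v\|_1\le2\|v_I\|_1$ on $\mathbb A$. Together with (4), this proves the first assertion.

By duality, the $\ell_\infty$-distance from $z$ to $\mathbb A^\perp$ equals $\max\{z^Tv: v\in\mathbb A,\ \|v\|_1\le1\}$. Hölder's inequality and (4) give the second assertion.

For the third, apply (4) to $y-h\in\mathbb A$, whose ℓ₁-norm is at most $2\|h\|_1$. The converse is the Hölder argument of Section 1. □

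## 5 Concluding Remarks

When a fixed fraction of errors is corrected, Zhang's argument is reversible, provided that the exponent may drop below two and a small fraction of the equations may be discarded. The exponent two itself is strictly stronger than recoverability. At proportional dimension it excludes integer descriptions of linear size, on both the over-determined and the under-determined side.

Several questions remain open here. The bound $n\log\log n$ is far from the size $n^{1+\delta}$ of the matrices in [6]. Theorem 2 does not decide the borderline case $\rho=\rho_r$, and it does not treat $k=o(n)$. Finally, Theorem 1 does not cover arbitrary real coefficients. Extending Lemma 3 to them, with $d$ counting nonzero entries, would give a superlinear lower bound for unrestricted linear circuits computing the Walsh–Hadamard transform, by the proof of Corollary 2.
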